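# Tight Bounds for Machine Unlearning from a Differentially Private Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study machine unlearning by a server whose whole memory must be differentially private. For Lipschitz convex losses in $d$ dimensions, Huang and Canonne showed that group privacy lets such a server delete about $\varepsilon n/\sqrt{d\log(1/\delta)}$ of its $n$ training points, and that this is optimal if the server ignores the requests. We determine the deletion capacity when the server may act on them. At any fixed small excess risk, once $n$ exceeds the usual sample size for private learning, the capacity is $\Theta(\min\{n,\varepsilon^2n^2/d\})$. Our algorithm unlearns exactly whenever $n\le d$ or $\varepsilon$ is constant. The matching impossibility result allows approximate unlearning, unbounded memory, and requests that carry the record to be deleted. We also show that a polynomial dependence on $d$ remains if privacy is required only of the memory at the end of training.

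## 1 Introduction

A service that trains on personal data faces two obligations. The first is to limit what it reveals about each person. Differential privacy (DP) [DMNS06] formalizes this by requiring that one record have little effect on the distribution of what is revealed. The second is to honor deletion requests. In the formulation of Sekhari, Acharya, Kamath, and Suresh [SAKS21], the model obtained by training on $S$ and then deleting $U$ should be distributed almost like a model trained on $S\setminus U$. The *deletion capacity* is the number of points that can be removed while the excess population risk stays below a threshold $\alpha$.

These obligations pull in different directions. Most unlearning algorithms keep the data, or non-private statistics of it, and a breach exposes whatever is kept. Comparing the models before and after a deletion can also expose the deleted record [CZW+21] or the remaining ones [CKNS26]. This leads to the question behind the work of Huang and Canonne [HC23]: *how much can a server unlearn if everything it retains must be private?*

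Huang and Canonne model this by forbidding side information. They obtain capacity $\Theta(\alpha\varepsilon n/\sqrt{d\log(1/\delta)})$ by training with privacy for groups and never changing the model. Their impossibility result is stated for all algorithms without side information, but its proof treats only algorithms that ignore the request. The restriction matters: for their linear hard loss, a stored mean can be updated exactly by subtraction. They close by asking what pan-privacy or privacy under continual observation implies for sequential deletions.

We answer the question in that setting. The server may store anything it likes, but the sequence of all its memory states, from the end of training onward, must be $(\varepsilon,\delta)$-DP for every record, deleted or not. Following [DNP+10], we call such an algorithm *pan-private*.

### 1.1 Our contributions

Write
$$n_0=\frac{\sqrt{d\min\{d,\log(1/\delta)\}}}{\varepsilon}$$
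for the usual sample size of private convex optimization at constant accuracy [BST14, BFTT19]. As in [SAKS21], we first treat the accuracy as a fixed small constant. The informal statements assume that $\delta$ is polynomially small or zero, and that $\varepsilon\le1$ is at least inverse polynomial.

**Theorem 1.1 (Unlearning for convex losses; informal, see Theorems 3.1 and 3.2).** *For Lipschitz convex losses and $n\gtrsim n_0$, the optimal deletion capacity of $(\varepsilon,\delta)$-pan-private, $(\varepsilon,\delta)$-unlearning algorithms is*
$$\Theta\left(\min\left\{n,\ \frac{\varepsilon^2n^2}{d}\right\}\right).$$
*If $n\le d$ or $\varepsilon$ is constant, it is attained with exact unlearning.*

Privacy alone costs $n_0$ samples, and $m$ deletions alone cost $\Theta(m)$. Together they cost
$$n\asymp n_0+m+\sqrt{md}/\varepsilon,$$
whereas group privacy uses $m\cdot n_0$. For example, under pure DP with constant $\varepsilon$, a constant fraction of the data can be deleted exactly as soon as $n\gtrsim d$. Group privacy then gives $O(n/d)$ deletions.

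For smooth strongly convex losses we also determine the dependence on the accuracy.

**Theorem 1.2 (Unlearning for strongly convex losses; informal, see Theorem 3.3).** *For smooth strongly convex losses whose population optimum is stationary, and $n\le d$, the optimal pan-private capacity is $\alpha\varepsilon^2n^2/d$ up to a factor $O(\log(1/\delta))$.*

One might suspect that the dependence on $d$ comes only from protecting the updates. Our last result shows that it does not.

**Theorem 1.3 (The price of a private initial state; informal, see Theorem 3.4).** *Suppose only that the memory after training is DP. The unlearning algorithm receives all the deleted records at once and may use them freely. At constant accuracy and privacy, $m$ deletions still require $n=\Omega(m^{1/3}\sqrt d)$ samples.*

**Techniques.** The algorithm trains many models on small random shards. It stores one privately released sum of these models and a very noisy copy of each. A deletion subtracts the copy of one shard. We couple the copies to the sum so that the subtraction leaves a Gaussian vector independent of the data. After $m$ deletions these vectors add up to norm about $\sqrt{md}/\varepsilon$.

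The impossibility results use fingerprinting. An accurate model is correlated with the retained records, while an unlearned model is nearly uncorrelated with the deleted ones. We bound how well a private memory can produce this contrast for a random request. For Theorem 1.1, the main difficulty is that a deleted record may act as a key that unlocks information about other records. For Theorem 1.3, we use a quadratic loss in which the effect of a deleted record passes through a matrix known only to the retained records.

### 1.2 Related work

Closest to our work are [HC23] and [SAKS21]. The latter obtains capacity about $n/d^{1/4}$ for Hessian-Lipschitz losses by storing a non-private Hessian. Dimension-free guarantees are known when the retained data remain available [AKGK25]. Regehr, Kamath, and Lowy [RKL26] give near-optimal rates for smooth strongly convex losses and leave storage constraints open. Radić, Singhal, and Sanyal [RSS26] bound how much a model must memorize to unlearn from the forget set alone. We constrain what the memory reveals about each record and leave its size free.

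Several works combine deletion with privacy. Chourasia and Shah [CS23] publish private models but use the retained data to update them. Cohen, Smith, Swanberg, and Vasudevan [CSSV23] show that pan-privacy implies a different notion, deletion-as-control. Kaplan et al. [KKM+26] study continually private algorithms whose future answers forget deleted records, and show that this is free for linear statistics. Cohen et al. [CDK+26] give a scalar task for which it costs a polynomial in the time horizon. In those two papers privacy concerns the outputs, and the server may keep raw data.

Several of our ingredients come from earlier work. Sharding for unlearning is due to Bourtoule et al. [BCC+21], and unbiased local randomizers of variance $O(d/\varepsilon^2)$ to Duchi, Jordan, and Wainwright [DJW13]. Error that interpolates between the central and local rates appears in private aggregation with dropouts [CSS12, VCCJ24]. Fingerprinting lower bounds originate in [BUV14], and we use the beta prior of [SU17]. Lemma B.1 is a form of the known relation between DP and mutual information [CY16]. Lemma B.3 adapts the idea of pinning a random number of variables [Mon08, RT12].

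### 1.3 Organization of the paper

Section 2 fixes the model, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/2$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Differential Privacy

A dataset is a set of pairs $(i,x_i)$, with distinct identifiers $i$ from a finite universe and records $x_i\in\mathcal X$. Two datasets are neighbors if they differ in the record of one identifier. We write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for every event $E$, and likewise with $X,X'$ exchanged.

**Definition 2.1 (DP).** A randomized map $M$ is $(\varepsilon,\delta)$-DP if $M(S)\approx_{\varepsilon,\delta}M(S')$ for all neighbors $S,S'$.

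We use post-processing, basic adaptive composition, and two standard mechanisms; see [DR14].

**Fact 2.2.** Suppose a statistic in $\mathbb R^d$ moves by at most $\Delta$ between neighbors. Adding Gaussian noise of variance $2\Delta^2\log(1.25/\delta)/\varepsilon^2$ per coordinate makes it $(\varepsilon,\delta)$-DP. Adding noise with density proportional to $e^{-\varepsilon\|z\|/\Delta}$ makes it $(\varepsilon,0)$-DP. The better of the two has expected norm at most $C\Delta n_0$.

We also use a consequence of Gaussian concentration. For standard Gaussian vectors $g_1,\dots,g_M\in\mathbb R^d$ with any joint law,
$$\mathbb E\max_i\|g_i\|^2\le C(d+\log M).\tag{1}$$

### 2.2 Learning

The parameter space $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$, and $\Pi_{\mathcal W}$ is the projection onto it. For a loss $f$ and a distribution $\mathcal D$, let $F(w)=\mathbb E_{x\sim\mathcal D}f(w,x)$, with minimum $F^*$ attained at $w^*$. The training set has identifiers $1,\dots,n$ and i.i.d. records from $\mathcal D$.

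**Fact 2.3 ([NJLS09]).** If $f(\cdot,x)$ is convex and $1$-Lipschitz, one pass of projected stochastic subgradient descent with averaging, on $k\ge1$ samples, has expected excess risk at most $2/\sqrt k$.

### 2.3 Unlearning

Training produces a state $\sigma_0=A(S)$. The $t$-th request is a pair $(i_t,x_{i_t})\in S$, and the server computes $\sigma_t$ from $\sigma_{t-1}$, the request, and fresh coins. A state is everything the server retains, and it includes the current model $w(\sigma_t)\in\mathcal W$. The numbers $n,m,\alpha,\varepsilon,\delta$ are fixed parameters of the algorithm.

**Definition 2.4 (Unlearning).** The algorithm is $(\varepsilon,\delta)$-unlearning for $m$ deletions if, for every $S$ of size $n$ and every fixed sequence $U$ of $t\le m$ distinct requests,
$$w(\sigma_t)\approx_{\varepsilon,\delta}w(A(S\setminus U)).$$
It is *exact* if the two laws are equal.

**Definition 2.5 (Pan-privacy).** The algorithm is $(\varepsilon,\delta)$-pan-private if, for every fixed sequence of $t\le m$ identifiers, the map $S\mapsto(\sigma_0,\dots,\sigma_t)$ is $(\varepsilon,\delta)$-DP.

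Thus training is one trusted step, after which an intruder may read the memory between any two operations. If the updates use only the identifiers, it suffices that $\sigma_0$ be DP.

**Definition 2.6 (Deletion capacity).** An algorithm has deletion capacity at least $m$ at accuracy $\alpha$ if it is unlearning for $m\le n$ deletions and, for every $\mathcal D$,
$$\mathbb E\Big[\max_{|U|\le m}F(w(\sigma_{|U|}))-F^*\Big]\le\alpha .$$
The maximum is taken after the data and all coins are drawn.

In the *batch model* of [SAKS21], the updated model is $\bar A(U,A(S))$ for an arbitrary randomized map $\bar A$, and it is compared with $\bar A(\emptyset,A(S\setminus U))$. Here $A(S)$ includes the side information. Capacity is defined in the same way.

## 3 Main results

**Theorem 3.1 (Pan-private deletion capacity, Lower Bound).** *Let $f$ be convex and $1$-Lipschitz, let $0<\alpha\le1$, and let $n\ge C(\alpha^{-4}+\alpha^{-3}n_0)$. There is an $(\varepsilon,\delta)$-pan-private algorithm with deletion capacity at least $m$ at accuracy $\alpha$ in each of the following cases.*

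*(a) With exact unlearning, if*
$$m\le c\min\left\{\frac{\alpha^6\varepsilon^2n^2}{d},\ \frac{\alpha^3\varepsilon n}{\sqrt{\log(2/(\alpha\varepsilon))}}\right\}.$$

*(b) With $(\varepsilon,0)$-unlearning, if $\varepsilon\ge e^{-d}$ and*
$$m\le c\min\left\{\frac{\alpha^6\varepsilon^2n^2}{d\log(2/\alpha)},\ \alpha^3n\right\}.$$

*Training uses $n$ subgradient evaluations. Deletions use none, and need only the identifiers.*

**Theorem 3.2 (Pan-private deletion capacity, Upper Bound).** *Let $\mathcal W$ be the unit ball, $\mathcal X=\{\pm1\}^d$, and $f(w,x)=-\langle w,x\rangle/\sqrt d$. Let $n\ge4$, $\alpha\le1/6$, and $\delta\le\varepsilon^2/d$. Every $(\varepsilon,\delta)$-pan-private, $(\varepsilon,\delta)$-unlearning algorithm has deletion capacity at most $C\alpha^2\varepsilon^2n^2/d$.*

The capacity is also at most $n$, so these two theorems give Theorem 1.1.

Call a problem *regular* if $f(\cdot,x)$ is $1$-strongly convex, $O(1)$-Lipschitz and $O(1)$-smooth, and accuracy is required only for distributions with $\nabla F(w^*)=0$.

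**Theorem 3.3 (Dependence on the accuracy).** *Let $4\le n\le d$, $\delta>0$, and $\alpha\le1$.*

*(a) Exact, $(\varepsilon,\delta)$-pan-private unlearning achieves capacity $\lfloor c\alpha\varepsilon^2n^2/(d\log(1/\delta))\rfloor$ for regular problems, and $\lfloor c\alpha^4\varepsilon^2n^2/(d\log(1/\delta))\rfloor$ for $1$-Lipschitz convex losses.*

*(b) If $1/d\le\alpha\le1/16$ and $\delta\le\varepsilon^2/d$, there is a regular problem on which every $(\varepsilon,\delta)$-pan-private, $(\varepsilon,\delta)$-unlearning algorithm has capacity at most $C\alpha\varepsilon^2n^2/d$.*

**Theorem 3.4 (Private initial state, Upper Bound).** *There are constants $\alpha_0,d_0>0$ such that, for every $d\ge d_0$, some $1$-Lipschitz convex quadratic loss on the unit ball has the following property. Let $\alpha\le\alpha_0$, $\varepsilon\ge1/d$, $\delta\le\varepsilon^2/d^2$, and $n\ge\sqrt d/\alpha$. In the batch model, every $(\varepsilon,\delta)$-unlearning pair $(A,\bar A)$ in which $A$ is $(\varepsilon,\delta)$-DP has deletion capacity at most*
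$$C\varepsilon^2\left(\frac{\alpha n}{\sqrt d}\right)^3 .$$

## 4 Discussion and future work

At constant $\varepsilon$ and $\alpha$, a private memory costs only a constant factor in deletion capacity once $n\gtrsim d$. For $n_0\lesssim n\lesssim d$, pan-privacy costs a factor $\Theta(d/n)$.

Two gaps remain. For general convex losses, our bounds match in $n,d,\varepsilon$ and $\delta$, but differ by a polynomial in $\alpha$. In the batch model with $n\ll d$, the capacity at constant $\varepsilon$ and $\alpha$ lies between $n^2/d$ and $\min\{n,n^3/d^{3/2}\}$, and we do not know its order.

**A final remark.** As in [SAKS21, HC23], the comparison with retraining is made for requests fixed independently of the algorithm's coins. The accuracy of our algorithms holds for all requests simultaneously, and their privacy holds when the requests are chosen after seeing the memory. We make no claim about adaptive versions of Definition 2.4.

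## A Proof of Theorem 3.1 (Lower Bound)

Set
$$K=\lfloor\alpha^2n/3600\rfloor,\qquad s=8/\varepsilon,\qquad\chi(t)=\sqrt2\,e^{-t^2/2}.$$
The hypotheses give $m\le K/2$. Note that $\mathbb E\chi(g)=1$ for $g\sim\mathcal N(0,1)$.

**Training.**

1. Draw a uniformly random function $h$ from identifiers to $[K]$. Shard $j$ consists of the records with $h(i)=j$.
2. Run the algorithm of Fact 2.3 on shard $j$, in order of identifiers, to get $v_j\in\mathcal W$. An empty shard returns a fixed point of $\mathcal W$.
3. Draw independent $N_j\sim\mathcal N(0,s^2I)$. Put $\chi_j=\chi\big(\langle N_j,v_j\rangle/(s\|v_j\|)\big)$, or $\chi_j=1$ if $v_j=0$.
4. Draw $\zeta$ from Fact 2.2 for sensitivity $3$ and privacy $(\varepsilon/2,\delta)$. Keep only $h$ and
$$Y_j=N_j+\chi_jv_j\quad(j\in[K]),\qquad Z=\zeta+\sum_j\chi_jv_j .$$

**Deleting $i$.** If $Y_{h(i)}$ is still stored, subtract it from the stored sum and erase it.

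**The model.** Let $D$ be the set of erased shards, completed to size exactly $m$ by the smallest remaining indices. With $Z$ denoting the original sum, the model is
$$w=\Pi_{\mathcal W}\Big(\frac{Z-\sum_{j\in D}Y_j}{K-m}\Big).$$
It can be computed from the current state. The analysis rests on the identity
$$Z-\sum_{j\in D}Y_j=\sum_{j\notin D}\chi_jv_j+\zeta-\sum_{j\in D}N_j.\tag{2}$$

**Lemma A.1.** *The algorithm is $(\varepsilon,\delta)$-pan-private.*

*Proof.* Updates use only identifiers, so it suffices to treat $(h,Y_1,\dots,Y_K,Z)$. Fix $h$. Changing a record changes a single $v_j$.

Put $a=\|v_j\|/s\le\varepsilon/8$. The map $N_j\mapsto Y_j$ fixes the component orthogonal to $v_j$. Along $v_j$, in units of $s$, it is $t\mapsto t+a\chi(t)$. Since $|\chi'(t)|=|t\chi(t)|\le0.86$, this is an increasing bijection. The logarithm of the density of $Y_j$ relative to $\mathcal N(0,s^2I)$ is therefore
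$$at\chi(t)+\tfrac12a^2\chi(t)^2-\log(1+a\chi'(t)).$$
Its absolute value is at most $0.86a+a^2+0.97a\le2a\le\varepsilon/4$. Hence $(Y_1,\dots,Y_K)$ is $(\varepsilon/2,0)$-DP.

By the same bijection, $\chi_jv_j$ is a function of $(v_j,Y_j)$, and its norm is at most $\sqrt2$. Given all the $Y_j$, the sum $\sum_j\chi_jv_j$ thus has sensitivity at most $2\sqrt2\le3$. Adaptive composition completes the proof. ∎

**Lemma A.2.** *The algorithm unlearns exactly.*

*Proof.* Fix $S$ and $U$, and condition on the values of $h$ on $U$. This fixes $D$. The retained identifiers are still assigned independently and uniformly, and the shards outside $D$ contain only retained records. So the first sum in (2) has the law of the sum over $K-m$ fixed shards in a run on $S\setminus U$. By symmetry, this law does not depend on which shards are used.

The other two terms of (2) are independent of that sum and of each other, and $\sum_{j\in D}N_j\sim\mathcal N(0,ms^2I)$. A run on $S\setminus U$ with no requests has the same description, with $D=[m]$. ∎

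Applying (2) to the erased shards alone also shows that the whole remaining state is a function of the retained records, the requested identifiers, and the coins.

**Lemma A.3.** *The expected maximum excess risk is at most*
$$6\sqrt{\frac Kn}+\frac CK\Big(\sqrt K+m+n_0\Big)+\frac{C}{\varepsilon K}\Big(\sqrt{md}+m\sqrt{\log(eK/m)}\Big).$$

*Proof.* A shard of size $k\ge0$ has expected excess risk at most $3/\sqrt{k+1}$. For $k\sim\mathrm{Bin}(n,1/K)$ we have $\mathbb E[1/(k+1)]\le K/n$. Hence $\mathbb EF(v_j)-F^*\le3\sqrt{K/n}$.

Let $\bar v$ be the average of the $v_j$ with $j\notin D$. By convexity, for all $D$ at once,
$$F(\bar v)-F^*\le\frac2K\sum_{j=1}^K(F(v_j)-F^*).$$
This gives the first term. Since $|\chi_j-1|\le1$ and projection is nonexpansive, (2) gives
$$\|w-\bar v\|\le\frac2K\bigg(\Big\|\sum_{j=1}^K(\chi_j-1)v_j\Big\|+m+\|\zeta\|+\max_{|D|=m}\Big\|\sum_{j\in D}N_j\Big\|\bigg).$$
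Given the $v_j$, the variables $\chi_j-1$ are independent and centered, so the first norm has expectation at most $\sqrt K$. Bound $\zeta$ by Fact 2.2, and the maximum by (1) with $M=\binom Km\le(eK/m)^m$. Finally, $F$ is $1$-Lipschitz. ∎

*Proof of Theorem 3.1(a).* The first term of Lemma A.3 is at most $\alpha/10$. Since $K\asymp\alpha^2n$, the hypotheses on $n$ and $m$ make each of the other five terms at most $\alpha/10$. For the last one, use that $\beta\sqrt{\log(e/\beta)}$ is increasing on $(0,1]$, with $\beta=m/K$. ∎

*Proof of Theorem 3.1(b).* Modify the algorithm to keep $Z$ and all the $Y_j$, recording only which shards were hit. Before subtracting $\sum_{j\in D}Y_j$, project it onto the ball of radius $R=\alpha K/20$. Privacy is unchanged. In the proof of Lemma A.3, the maximum over $D$ is replaced by $R$, so the expected maximum excess risk is at most $\alpha/2$.

For a fixed request, the projection acts only if $\|\sum_{j\in D}N_j\|>R-\sqrt2m\ge R/2$. By Gaussian concentration, this has probability at most
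$$\gamma=\exp\Big(-\tfrac12\big(R/(2s\sqrt m)-\sqrt d\big)^2\Big).$$
Taking $c$ small makes $R/(2s\sqrt m)$ any desired multiple of $\sqrt{d\log(2/\alpha)}$. We may therefore assume $2\gamma\le e^{-d}\,b$, where $b=(\alpha/20)(\alpha/21)^d$. By Lemma A.2, the unlearned and retrained models are within total variation distance $2\gamma$.

We finish with a standard mixing step. Round the model to an $(\alpha/10)$-net of $\mathcal W$ with at most $(21/\alpha)^d$ points. With probability $\alpha/20$, replace it by a uniform net point, using coins drawn once at training. This adds at most $\alpha/5$ to the risk. Each net point now has probability at least $b$ in both experiments, and its two probabilities differ by at most $2\gamma\le\varepsilon b$. Their ratio is at most $e^\varepsilon$. ∎

## B Proof of Theorem 3.2 (Upper Bound)

We begin with two consequences of $(\varepsilon,\delta)$-closeness.

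**Lemma B.1.** *Let $x\in\{\pm1\}^k$ have independent coordinates. Let $O$ be a randomized function of $x$ whose laws at any two inputs are $(\varepsilon,\delta)$-close, with $\delta\le\varepsilon^2/k$. Then*
$$I(x;O)\le6\varepsilon^2,\qquad\mathbb E\big\|\mathbb E[x\mid O]-\mathbb Ex\big\|^2\le12\varepsilon^2 .$$

*Proof.* Let $\nu$ be the law of $x$, let $P_x$ be the law of $O$ given $x$, and let $P$ be their mixture. Put $r=dP_x/dP\le1/\nu(x)$. By averaging, $P_x\approx_{\varepsilon,\delta}P$. Hence $\mathbb E_P(r-e^\varepsilon)_+\le\delta$ and $\mathbb E_P(e^{-\varepsilon}-r)_+\le\delta$.

The function $\phi(r)=r\log r-r+1$ satisfies $\phi(r)\le(r-1)^2$ and $\phi'(r)=\log r$. Considering $r$ below, inside, and above $[e^{-\varepsilon},e^\varepsilon]$ gives
$$\phi(r)\le3\varepsilon^2+2(e^{-\varepsilon}-r)_++(r-e^\varepsilon)_+\log\frac1{\nu(x)}.$$
Therefore $I(x;O)=\mathbb E_{\nu\otimes P}\,\phi(r)\le3\varepsilon^2+\delta(2+k)\le6\varepsilon^2$.

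By Pinsker's inequality, coordinate $l$ contributes at most $2I(x_l;O)$ to the second quantity. By independence, $\sum_lI(x_l;O)\le I(x;O)$. ∎

**Lemma B.2.** *If $w\approx_{\varepsilon,\delta}w'$ lie in the unit ball and $u$ is fixed, then*
$$\mathbb E\langle w,u\rangle\le\mathbb E\langle w',u\rangle+2\varepsilon\,\mathbb E|\langle w',u\rangle|+2\delta\|u\|.$$

*Proof.* Integrating tail probabilities gives
$$\mathbb E\langle w,u\rangle_+\le e^\varepsilon\mathbb E\langle w',u\rangle_++\delta\|u\|,\qquad\mathbb E\langle w,u\rangle_-\ge e^{-\varepsilon}\mathbb E\langle w',u\rangle_--\delta\|u\|.$$
Subtract, and use $e^\varepsilon-1\le2\varepsilon$. ∎

**The experiment.** Suppose the capacity is at least $m\ge1$. Replacing $m$ by $\min\{m,\lfloor n/4\rfloor\}$ loses at most a factor $8$, so assume $4m\le n$.

Fix $\tau>0$ with $\tau^2\le1/2$, and define $a$ by $2a+1=\tau^{-2}$. Draw $p\in[-1,1]^d$ with independent coordinates satisfying $(1+p_l)/2\sim\mathrm{Beta}(a,a)$. Then $\mathbb Ep_l^2=\tau^2$ and $\mathbb Ep_l^4\le3\tau^4$. Given $p$, draw $x_1,\dots,x_n$ from the product distribution on $\{\pm1\}^d$ with mean $p$, and put $\xi_i=x_i-p$.

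Independently, draw $2m$ ordered pairs $(i_t,i_t')$, consisting of $4m$ distinct identifiers, uniformly at random. Delete $i_1,\dots,i_m$ in order. Define
$$V_t=\sum_{l\le t}(\xi_{i_l}-\xi_{i'_l}).$$
Let $\mathcal F_t$ be generated by $p$, the states $\sigma_0,\dots,\sigma_t$, and the identifiers in the first $t$ pairs.

Lemma B.1 and the triangle inequality bound $\mathbb E[V_m\mid\mathcal F_m]$ by $O(\varepsilon m)$ in $L^2$. The main step is to improve this to $O(\varepsilon\sqrt m)$, although the updates read the deleted records.

**Lemma B.3.** $\mathbb E\|\mathbb E[V_m\mid\mathcal F_m]\|^2\le(21\varepsilon)^2m$.

*Proof.* To *open* a pair means to reveal its two identifiers and both records. For $0\le t\le m$ and $t\le j\le2m$, let $\mathcal G_{t,j}$ be generated by $\mathcal F_t$ and the opened pairs $t+1,\dots,j$. Put
$$b_t(j)=\mathbb E\big\|\mathbb E[V_t\mid\mathcal G_{t,j}]\big\|^2 .$$
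This is nondecreasing in $j$, and $b_0(j)=0$. We must bound $b_m(m)$.

Fix $1\le t\le m<j\le2m$. Let $\mathcal H\subseteq\mathcal G_{t,j}$ be generated by $\mathcal F_{t-1}$ and the opened pairs $t+1,\dots,j$. Write
$$M=\mathbb E[V_{t-1}\mid\mathcal G_{t,j}],\qquad M^-=\mathbb E[V_{t-1}\mid\mathcal H],\qquad\Delta=\mathbb E[\xi_{i_t}-\xi_{i_t'}\mid\mathcal G_{t,j}],$$
and put $\eta^2=48\varepsilon^2$. We use four facts.

1. $\mathbb E\|M\|^2\le b_{t-1}(j)$. Indeed, $\mathcal G_{t-1,j}$ opens pair $t$, so together with the fresh coins of update $t$ it determines $\mathcal G_{t,j}$. Those coins are independent of $(V_{t-1},\mathcal G_{t-1,j})$.
2. $\mathbb E\|M^-\|^2=b_{t-1}(j-1)$. Given the dataset and $\mathcal F_{t-1}$, the pairs $t,\dots,2m$ are exchangeable. So opening $t+1,\dots,j$ is equivalent in law to opening $t,\dots,j-1$.
3. $\mathbb E[\Delta\mid\mathcal H]=0$. Given the dataset and $\mathcal H$, the two orders of pair $t$ are equally likely.
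4. $\mathbb E\|\Delta\|^2\le\eta^2$. Condition on $p$, all the identifiers, and all records except $x_{i_t}$. By pan-privacy, Lemma B.1 applies to $O=(\sigma_0,\dots,\sigma_t)$. Jensen's inequality then gives $\mathbb E\|\mathbb E[\xi_{i_t}\mid\mathcal G_{t,j}]\|^2\le12\varepsilon^2$. The same holds for $i_t'$.

Put $g_j=b_{t-1}(j)-b_{t-1}(j-1)$. Since $M^-=\mathbb E[M\mid\mathcal H]$, facts 1 and 2 give $\mathbb E\|M-M^-\|^2\le g_j$. Fact 3 gives $\mathbb E\langle M^-,\Delta\rangle=0$. Expanding $b_t(j)=\mathbb E\|M+\Delta\|^2$, we obtain
$$b_t(j)\le b_{t-1}(j)+2\eta\sqrt{g_j}+\eta^2.\tag{3}$$

We now average over $j$. Put $T_j=((2m+1-j)/m)^2$ and $\omega_j=T_j-T_{j+1}$. The weights $\omega_{m+1},\dots,\omega_{2m}$ sum to one and satisfy $0\le\omega_j\le2\sqrt{T_j}/m$. Let $B_t=\sum_j\omega_jb_t(j)$. Summation by parts gives
$$\sum_jT_jg_j=B_{t-1}-b_{t-1}(m)\le B_{t-1}.$$
By Cauchy–Schwarz, $\sum_j\omega_j\sqrt{g_j}\le2\sqrt{B_{t-1}/m}$. Hence (3) yields
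$$B_t\le B_{t-1}+4\eta\sqrt{B_{t-1}/m}+\eta^2\le\Big(1+\frac1m\Big)B_{t-1}+5\eta^2 .$$
Thus $b_m(m)\le B_m\le5(e-1)\eta^2m\le441\varepsilon^2m$. ∎

Let $w=w(\sigma_m)$ and $r^2=\mathbb E\|w\|^2$. The next lemma does not depend on the loss.

**Lemma B.4.** $\displaystyle\frac{\mathbb E\langle w,p\rangle}{2\tau^2}\le\frac{\varepsilon n}{\sqrt m}\Big(27r+\frac4{\sqrt d}\Big)$.

*Proof.* Put
$$\Lambda=\mathbb E\Big\langle w,\sum_{i\le n}\xi_i\Big\rangle,\qquad u=\sum_{t\le m}\xi_{i_t},\qquad\Lambda_U=\mathbb E\langle w,u\rangle .$$
By conjugacy, $\mathbb E[p\mid S]=\sum_ix_i/(n+2a)$, and $w$ is independent of $p$ given $S$. Therefore $\Lambda=2a\,\mathbb E\langle w,p\rangle$. Since $2a\ge1/(2\tau^2)$, it suffices to bound $\Lambda$ by the right side of the lemma.

Let $w'$ be the model trained on $S\setminus U$. Given $p$, the deleted identifiers, and $w'$, the vector $u$ is centered with covariance at most $mI$. Closeness of $w$ and $w'$ also gives $\mathbb E\|w'\|\le3r+\delta$. Apply Lemma B.2 conditionally on $(p,S,U)$ and average:
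$$\Lambda_U\le2\varepsilon\sqrt m\,(3r+\delta)+2\delta\sqrt{md}\le\varepsilon\sqrt m\,(6r+4/\sqrt d).$$

Given $p$, the data, the requests, and $w$, each $i_t'$ is uniform among the retained identifiers. Hence
$$\mathbb E\langle w,V_m\rangle=\Lambda_U-\frac m{n-m}(\Lambda-\Lambda_U),$$
which rearranges to
$$\frac mn\Lambda=\Lambda_U-\frac{n-m}n\,\mathbb E\langle w,V_m\rangle .$$
The model $w$ is $\mathcal F_m$-measurable, so Lemma B.3 gives $|\mathbb E\langle w,V_m\rangle|\le21\varepsilon r\sqrt m$. Combining the bounds proves the lemma. ∎

*Proof of Theorem 3.2.* Take $\tau=4\alpha$. The excess risk of $w$ is $(\|p\|-\langle w,p\rangle)/\sqrt d$. By Hölder's inequality,
$$\mathbb E\|p\|\ge\frac{(\mathbb E\|p\|^2)^{3/2}}{(\mathbb E\|p\|^4)^{1/2}}\ge\tau\sqrt{d/3}.$$
Accuracy therefore gives $\mathbb E\langle w,p\rangle\ge(4/\sqrt3-1)\alpha\sqrt d\ge\alpha\sqrt d$. Lemma B.4, with $r\le1$, now reads $\sqrt d/(32\alpha)\le31\varepsilon n/\sqrt m$. ∎

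## C Proof of Theorem 3.3

*Part (a).* First suppose $f=g+\frac\lambda2\|w\|^2$, with $g$ convex and $L$-Lipschitz. Hash the identifiers into $K=2m$ shards as in Appendix A, and let
$$v_j=\arg\min_{w\in\mathcal W}\ \frac Kn\sum_{i:h(i)=j}g(w,x_i)+\frac\lambda2\|w\|^2 .$$
By strong convexity, adding, removing, or replacing one record of the shard moves $v_j$ by at most $\Delta=2LK/(\lambda n)$.

Store $h$ and each $v_j$ plus the Gaussian noise of Fact 2.2. On a request, erase the corresponding shard. The model is the projection of the average of the first $m$ remaining vectors. A record affects only one shard, so the algorithm is pan-private. The conditioning argument of Lemma A.2 shows that it is exact.

To bound the risk of $v_j$ we use the stability argument of [SSSS09]. View $v_j$ as the empirical minimizer on the $n$ i.i.d. examples $(e_i,x_i)$, where $e_i=\mathbf 1\{h(i)=j\}$, for the loss $Ke\,g(w,x)+\frac\lambda2\|w\|^2$. This loss has expectation $F$. Let $v_j^{(i)}$ be the minimizer after example $i$ is resampled. It has the same law as $v_j$, so the regularizers cancel in expectation and
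$$\mathbb EF(v_j)-F^*\le\frac1n\sum_i\mathbb E\big[Ke_i\big(g(v_j^{(i)},x_i)-g(v_j,x_i)\big)\big]\le L\Delta .$$

Write the average used by the model as $\bar v+z$, where $z$ is the noise. Convexity, as in Lemma A.3, and (1) with $M\le4^m$ and $m\le n\le d$, give
$$\mathbb E\max_U\,(F(\bar v)-F^*)\le\frac{8L^2m}{\lambda n},\qquad\mathbb E\max_U\|z\|^2\le\frac{CL^2Q}{\lambda^2},\qquad Q:=\frac{md\log(1/\delta)}{\varepsilon^2n^2}.$$
Since $m\le n\le d$, we have both $m/n\le CQ$ and $m/n\le C\sqrt Q$.

For a regular problem, take $\lambda=1$ and $g=f-\frac12\|w\|^2$. Smoothness, stationarity, and strong convexity give
$$F(w)-F^*\le C\|w-w^*\|^2\le C\big(F(\bar v)-F^*+\|z\|^2\big).$$
The expected maximum is at most $CQ$.

For a $1$-Lipschitz convex loss, run the algorithm with that loss as $g$. Its expected maximum excess risk is at most $\lambda/2+C\sqrt Q/\lambda$, which is $O(Q^{1/4})$ for $\lambda=Q^{1/4}$. Solving for $m$ proves both claims.

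*Part (b).* Take $f(w,x)=\frac12\|w-x/\sqrt d\|^2$ on the unit ball, with $x\in\{\pm1\}^d$. This problem is regular. Run the experiment of Appendix B with $\tau^2=8\alpha$. Then $w^*=p/\sqrt d$ satisfies $\mathbb E\|w^*\|^2=\tau^2$, and accuracy gives $\mathbb E\|w-w^*\|^2\le\tau^2/4$. Hence $r\le3\tau/2$ and $\mathbb E\langle w,p\rangle\ge\tau^2\sqrt d/2$. Lemma B.4 and $\alpha\ge1/d$ give $\sqrt d/4\le C\varepsilon n\sqrt{\alpha/m}$. ∎

## D Proof of Theorem 3.4

We write the parameter as $w=(w_1,w_2)$, with two blocks of dimension $\lfloor d/2\rfloor$, and rename that dimension $d$. A leftover coordinate is ignored. The hypotheses remain valid with $\varepsilon\ge1/(3d)$. Let $\sigma=A(S)$, and suppose the capacity is at least $m\ge1$.

We use two inequalities for the standard Gaussian measure $\gamma$.

- **Logarithmic Sobolev inequality [Gro75].** For smooth positive $\varphi$, $\mathrm{Ent}_\gamma(\varphi)\le\frac12\int\|\nabla\varphi\|^2/\varphi\,d\gamma$.
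- **Transportation inequality [Tal96].** $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. We apply it to conditional laws: if $X\sim\gamma$ and $V$ is a random variable, one can generate, from $(X,V)$ and fresh coins, an $X'\sim\gamma$ independent of $V$ with $\mathbb E\|X-X'\|^2\le2I(X;V)$.

We also use two bounds from [Ver18]. A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$, and its norm exceeds $3\sqrt d$ with probability at most $2e^{-cd}$. A uniform sign matrix has operator norm above $C_0\sqrt d$ with probability at most $2e^{-d}$, for an absolute constant $C_0$.

For a real array $z$, let $P_z$ be the law of an array of independent signs with means $\tanh z$.

**Lemma D.1.** *Let $z$ be a standard Gaussian array with at most $d^2$ entries, and let $z_0$ be fixed. Given $z$, let the records $x_1,\dots,x_\ell$ be i.i.d. from $P_{z_0+z}$. Suppose the other records take finitely many values and are independent of $(z,x_1,\dots,x_\ell)$. Then $I(z,x_1,\dots,x_\ell;\sigma)\le12\varepsilon^2\ell^2$.*

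*Proof.* The density $\varphi(\sigma\mid z)$ is a finite mixture whose weights are smooth in $z$. Differentiating gives
$$\nabla_z\log\varphi(\sigma\mid z)=\sum_{i\le\ell}\mathbb E[x_i-\tanh(z_0+z)\mid\sigma,z].$$
Apply Lemma B.1 conditionally on $z$ and all records but $x_i$. By Jensen's inequality, each summand has second moment at most $12\varepsilon^2$. The logarithmic Sobolev inequality, integrated over $\sigma$, gives
$$I(z;\sigma)\le\tfrac12\mathbb E\|\nabla_z\log\varphi\|^2\le6\varepsilon^2\ell^2 .$$
By the chain rule and conditional independence,
$$I(x_1,\dots,x_\ell;\sigma\mid z)\le\sum_{i\le\ell}I(x_i;\sigma\mid z,\text{other records})\le6\varepsilon^2\ell .$$
Add the two bounds. ∎

**The loss.** A record is null, a vector $x\in\{\pm1\}^d$, or a matrix $Y\in\{\pm1\}^{d\times d}$. Let $\tilde Y=Y$ if $\|Y\|_{\rm op}\le C_0\sqrt d$, and $\tilde Y=0$ otherwise. Fix a small constant $0<\lambda\le1/(2C_0)$. Null records have zero loss, and
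$$f(w,x)=\frac{\|w\|^2}4-\frac{\langle w_1,x\rangle}{2\sqrt d},\qquad f(w,Y)=\frac{\|w\|^2}4-\frac{\lambda\langle w_2,\tilde Yw_1\rangle}{2\sqrt d}.$$
These functions are convex and $1$-Lipschitz on the unit ball.

**The distribution.** Put
$$k=\lceil\sqrt d\rceil,\qquad\pi=\alpha/\alpha_0,\qquad q=\pi n/\sqrt d\ge1 .$$
Draw independent standard Gaussian arrays $\theta,a_1,\dots,a_k\in\mathbb R^d$ and $G\in\mathbb R^{d\times d}$. Each record independently receives a label:

- with probability $1-\pi$, it is null;
- with probability $\pi/2$, it is a matrix drawn from $P_G$;
- with probability $\pi/(2k)$ for each $j\in[k]$, it belongs to cluster $j$ and is drawn from $P_{\theta+a_j}$.

Given the Gaussian arrays, the records are i.i.d. The size of a cluster has second moment at most $q^2$, and the number of matrix records has second moment at most $q^2d$.

**The request.** Let $\beta=\min\{1,m/(\pi n)\}$. Include each cluster in a set $J$ independently with probability $\beta$, and let $U$ consist of all records in these clusters. Since $\mathbb E|U|\le m/2$, the event $E=\{|U|\le m\}$ has probability at least $1/2$. It depends only on $J$ and the labels. On $E$, let $u$ be the second block of $\bar A(U,\sigma)$. Otherwise let $u=0$.

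**Lemma D.2 (Accuracy).** *For suitable constants $\lambda,\alpha_0,d_0$, we have $\mathbb E\langle u,G\sum_ja_j\rangle\ge cd$.*

*Proof.* The population loss is
$$F(w)=\frac\pi2\Big(\frac{\|w\|^2}2-\langle w_1,\mu\rangle-\langle w_2,Bw_1\rangle\Big),$$
where
$$\mu=\frac1{2k\sqrt d}\sum_j\tanh(\theta+a_j),\qquad B=\frac{\lambda\,\mathbb E[\tilde Y\mid G]}{2\sqrt d}.$$
Here $\|\mu\|\le1/2$ and $\|B\|_{\rm op}\le\lambda C_0/2\le1/4$. So the unconstrained minimizer lies in the unit ball, and
$$w_2^*=B(I-B^\top B)^{-1}\mu,\qquad\|w_2^*-B\mu\|\le(\lambda C_0)^3,\qquad F(w)-F^*\ge\frac\pi6\|w-w^*\|^2 .$$

Let $c_1=\mathbb E[g\tanh g]>0$ and $c_2=\mathbb E[g\tanh(g+g')]>0$, for independent standard normal $g,g'$. For $Y\sim P_G$ we have $\mathbb E[Y^\top G]=c_1dI$. Also $\mathbb E\langle\mu,\theta\rangle=c_2\sqrt d/2$, and $(\mu,\theta)$ is independent of $(Y,G)$. Marginally $Y$ is a uniform sign matrix, so the truncation has an exponentially small effect. Hence
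$$\mathbb E\langle B\mu,G\theta\rangle=\lambda c_1c_2d/4+o(1).$$
Since $\mathbb E\|G\theta\|^2=d^2$, choosing $\lambda$ small and then $d_0$ large gives $\mathbb E\langle w_2^*,G\theta\rangle\ge c_3d$ for a constant $c_3>0$.

The event $E$ is independent of the Gaussian arrays, and accuracy gives $\mathbb E[\mathbf 1_E\|u-w_2^*\|^2]\le6\alpha_0$. Thus, for small $\alpha_0$,
$$\mathbb E\langle u,G\theta\rangle\ge c_3d/2-\sqrt{6\alpha_0}\,d\ge c_3d/4 .$$

Finally, the centered Gaussian vector $\theta-\sum_ja_j$ is uncorrelated with every $\theta+a_l$. The data depend on $(\theta,a_1,\dots,a_k)$ only through these sums. So $\theta-\sum_ja_j$ is independent of $(u,G)$, and we may replace $\theta$ by $\sum_ja_j$. ∎

**Lemma D.3 (Unlearning).** $\mathbb E\langle u,G\sum_{j\in J}a_j\rangle\le6\varepsilon\sqrt{\beta kd}$.

*Proof.* Define $u'$ like $u$, using $\bar A(\emptyset,A(S\setminus U))$. Given $J$, the labels, $G$, and $u'$, the vectors $a_j$ with $j\in J$ are independent standard Gaussians. So $\langle u',G\sum_{j\in J}a_j\rangle$ is centered, with expected absolute value at most $2\sqrt{d\beta k}$. Also $\mathbb E\|G\sum_{j\in J}a_j\|\le d\sqrt{\beta k}$. Apply Lemma B.2 conditionally on the Gaussian arrays, the labels, the data, and $J$, and use $\delta\le\varepsilon^2/d^2$. ∎

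Let $\mathcal E$ consist of the labels, $\theta$, all the $a_j$, and all vector records. Put $\hat G=\mathbb E[G\mid\sigma,\mathcal E]$. The next lemma says that the state reveals little about $Ga_j$, even to someone who knows $\mathcal E$.

**Lemma D.4 (Privacy).** *For each $j$, $\mathbb E\|\hat Ga_j\|^2\le C\varepsilon^2q^2d$.*

*Proof.* Let $y$ consist of $a_j$ and the records of cluster $j$. Let $\mathcal E^-$ be the rest of $\mathcal E$, and put $V=(\sigma,\mathcal E^-)$ and $\kappa=12\varepsilon^2q^2$. Two conditional applications of Lemma D.1 give
$$I(G;V)\le I(G;\sigma\mid\mathcal E)\le\kappa d,\qquad I(y;\sigma\mid G,\mathcal E^-)\le\kappa .$$

We apply the transportation inequality three times. First generate, from $(G,V)$, a standard Gaussian $G'$ independent of $V$ with $\mathbb E\|G-G'\|^2\le2\kappa d$. The variables $y$ and $G$ are independent given $\mathcal E^-$, and $G'$ uses only $(G,V)$ and fresh coins. Therefore
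$$I(y;G,G',\sigma\mid\mathcal E^-)\le\kappa .$$
Since $a_j$ is independent of $\mathcal E^-$, this implies $I(a_j;G,G')\le\kappa$. Since $G'$ is independent of $V$, it also implies $I(G';V,y)=I(G';y\mid V)\le\kappa$.

Hence there are standard Gaussians $a'$, independent of $(G,G')$, and $G''$, independent of $(V,y)$, with
$$\mathbb E\|a_j-a'\|^2\le2\kappa,\qquad\mathbb E\|G'-G''\|^2\le2\kappa .$$
The pair $(V,y)$ is exactly $(\sigma,\mathcal E)$, so $\hat Ga_j=\mathbb E[(G-G'')a_j\mid\sigma,\mathcal E]$. By Jensen's inequality, it suffices to bound the second moment of
$$(G-G'')a_j=(G-G')a'+(G-G')(a_j-a')+(G'-G'')a_j .$$

By independence, the first term has second moment $\mathbb E\|G-G'\|^2\le2\kappa d$. On the event that $\|G\|_{\rm op}$, $\|G'\|_{\rm op}$ and $\|a_j\|$ are all at most $3\sqrt d$, the other two terms contribute at most $72\kappa d$ and $18\kappa d$. All the arrays are marginally standard Gaussian, so by Hölder's inequality the complement contributes at most $\mathrm{poly}(d)e^{-cd}$. This is at most $C\kappa d$, because $\varepsilon\ge1/(3d)$ and $q\ge1$. ∎

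*Proof of Theorem 3.4.* Let $v=\sum_j(\beta-\mathbf 1\{j\in J\})a_j$. Both $u$ and $v$ are functions of $\sigma$, $\mathcal E$, $J$, and the coins of $\bar A$. The last two are independent of $(G,\sigma,\mathcal E)$. Therefore
$$\mathbb E\langle u,Gv\rangle=\mathbb E\langle u,\hat Gv\rangle\le\Big(\beta(1-\beta)\sum_j\mathbb E\|\hat Ga_j\|^2\Big)^{1/2}.$$
Since $\beta\sum_ja_j=\sum_{j\in J}a_j+v$, Lemmas D.2–D.4 give
$$c\beta d\le6\varepsilon\sqrt{\beta kd}+C\varepsilon q\sqrt{\beta(1-\beta)kd}.$$
For large $d$ this excludes $\beta=1$, because $k\le2\sqrt d$. Thus $m=\beta q\sqrt d$. Using $q\ge1$, the same inequality gives $\beta\le C\varepsilon^2q^2/\sqrt d$. Hence $m\le C\varepsilon^2q^3$, and $q=\alpha n/(\alpha_0\sqrt d)$. ∎
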